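# Lower bounds for learning continuous-time recurrent neural networks from switched inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sontag proved that continuous-time tanh networks can be learned from $k$ output derivatives, for smooth inputs, with a number of samples logarithmic in $k$. We show that this does not extend to piecewise constant inputs with $k$ pieces, when derivatives are taken with respect to the durations of the pieces, even though these data still involve no composition of sigmoids. For networks of sufficiently large dimension $n$ with unrestricted weights, and $k\ge n^4$, the distribution-free sample complexity is at least of order $n^2\log^2k$. Its exact order is $n\beta$ for $\beta$-bit integer inputs with $n\log k\le\beta\le n\log^2k$. For fixed $n$, its exact order is $q\log k$ for real inputs taking at most $q$ values, where $2n\le q\le n\log k$. For unrestricted real inputs, an upper bound $k^{o(1)}$ in any one sufficiently large dimension would imply that the permanent has no algebraic branching programs of polynomial size.

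*Keywords:* Recurrent neural networks; System identification; Sample complexity; Lie derivatives; Algebraic complexity

## 1. Introduction

We consider the systems

$$\dot x=\sigma(Ax+Bu),\qquad y=Cx,\qquad x(0)=\xi, \tag{1}$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times1}$, $C\in\mathbb R^{1\times n}$, and $\sigma=\tanh$ applied to each coordinate. We call $\Sigma=(A,B,C,\xi)$ an $n$-dimensional *net*. Throughout, $\log$ has base 2.

Sontag [15] studied the fitting of such nets to the first $k$ derivatives at $t=0$ of the responses of an unknown plant to smooth inputs. He showed that, for fixed accuracy and confidence, $O(n^6+n^3\log k)$ experiments suffice for reliable generalization. The later risk bounds in [6] rest on this estimate. In discrete time, the sample complexity is at least linear in the length $k$ of the input [10]. The closing remark of [15] connects this contrast with the fact that derivatives, unlike iterates, can be written without composing sigmoids.

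Nonlinear control theory uses a second kind of derivative data. One applies a piecewise constant input and differentiates the output with respect to the durations of the pieces, obtaining iterated Lie derivatives. For systems affine in the control, the two kinds of data span the same observation space [18]. For nets, the second kind is also free of compositions: it is given by polynomials in the weights and in sigmoids of quadratic expressions, with the same degree bound as in [15]. One might therefore expect the logarithmic estimate to cover these data too.

We show that it does not. The only new feature is that one input weight $b_i$ now appears in many sigmoids, one for each value of the input. This allows a single weight to store on the order of $n\log^2k$ retrievable bits.

Earlier lower bounds work differently. Those in [10] iterate a nonlinearity, and those for linear continuous-time systems in [11] are logarithmic in the dimension of the input space. Our construction adapts the parametric shortest path examples of Carstensen [4] and of Mulmuley and Shah [13]; see also [5], and [7] for their connection with arithmetic circuits.

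### 1.1. The learning problem

Let $\mu\in\mathbb R^k$. Write $y(t_1,\dots,t_k)$ for the output of (1) after the input has been held at $\mu_1$ for time $t_1$, then at $\mu_2$ for time $t_2$, and so on. Let $L_a$ denote differentiation along the vector field $\sigma(Ax+Ba)$. Define $Y_\Sigma(\mu)=(Y_0,\dots,Y_k)$ by

$$Y_j=\frac{\partial^jy}{\partial t_1\cdots\partial t_j}(0)=\big(L_{\mu_1}\cdots L_{\mu_j}\,Cx\big)\big|_{x=\xi}. \tag{2}$$

Apart from this definition, the problem is that of [15]. A data point is a pair $(\mu,\eta)\in\mathbb R^k\times\mathbb R^{k+1}$, and

$$\mathrm{Loss}_\Sigma[\mu,\eta]=\frac{\|Y_\Sigma(\mu)-\eta\|^2}{1+\|Y_\Sigma(\mu)-\eta\|^2}.$$

For a set $\mathcal U\subseteq\mathbb R^k$ of admissible inputs, the *sample complexity* $S(\mathcal U)=S(\mathcal U;n,\varepsilon,\delta)$ is the least integer with the following property. For every distribution on $\mathcal U\times\mathbb R^{k+1}$ and every i.i.d. sample of at least this size, with probability at least $1-\delta$, the empirical and expected losses of every $n$-dimensional net differ by less than $\varepsilon$. As in [15], outputs may be noisy and weights are unrestricted.

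We use two families of inputs:

- $\mathcal Z_\beta$ is the set of integer vectors with entries of absolute value at most $2^\beta$.
- $\mathcal V_q$ is the set of real vectors with at most $q$ distinct entries.

In the following statements, $n_0,c_1,c_2$ are positive absolute constants and $\varepsilon,\delta\in(0,1/400)$.

**Theorem 1.** *Let $n\ge n_0$, $k\ge n^4$ and $n\log k\le\beta\le n\log^2k$. Then*

$$c_1\frac{n\beta+\ln(1/\delta)}{\varepsilon^2}\le S(\mathcal Z_\beta)\le c_2\frac{n\beta+\ln(1/\delta)}{\varepsilon^2}.$$

*In particular, $S(\mathbb R^k)\ge c_1n^2(\log k)^2/\varepsilon^2$.*

**Theorem 2.** *Let $n\ge n_0$, $k\ge n^4$ and $2n\le q\le n\log k$. Then*

$$c_1\frac{nq\log k+\ln(1/\delta)}{\varepsilon^2}\le S(\mathcal V_q)\le c_2\frac{n^7q\log k+\ln(1/\delta)}{\varepsilon^2}.$$

Thus, for fixed $n$ and within this range, the factor $\log k$ must be paid once for each value that the input may take.

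For unrestricted inputs, the method of [15] gives an upper bound quadratic in $k$. The next result shows what a substantial improvement would entail. Let $\mathrm{bp}(N)$ be the least $m$ such that the $N\times N$ permanent is the top left entry of a product of $m$ matrices of order $m$, whose entries are variables or real constants. Up to polynomial equivalence, this is its algebraic branching program size. Whether it is polynomially bounded is Valiant's permanent versus determinant problem [17]. The known lower bounds are polynomial; see [14].

**Theorem 3.** *There is an absolute integer constant $c_3$ such that, if $n\ge n_0$, $d\ge2$ and $k\ge c_3\,\mathrm{bp}(d^{c_3})^{12}$, then $S(\mathbb R^k)\ge c_1d/\varepsilon^2$. Consequently, for any fixed $n\ge n_0$, $\varepsilon$ and $\delta$:*

1. *if $S(\mathbb R^k)\le k^{o(1)}$, then $\mathrm{bp}(N)$ is not polynomially bounded;*
2. *if $S(\mathbb R^k)\le(\log k)^{O(1)}$, then $\mathrm{bp}(N)\ge2^{N^c}$ for some $c>0$ and all large $N$.*

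All three lower bounds also apply to any learning rule required to come within $3\varepsilon$ of the best net, even if its models are not nets (Lemma 9).

## 2. Proofs of the theorems

### 2.1. Formulas for the derivatives, and upper bounds

Let $A_i$ be the $i$th row of $A$, let $b_i$ be the $i$th entry of $B$, and put $\rho_{i,a}=\sigma(A_ix+b_ia)$. Then

$$L_ax_i=\rho_{i,a},\qquad L_{a'}\rho_{i,a}=(1-\rho_{i,a}^2)\sum_lA_{il}\,\rho_{l,a'}.$$

By induction, for $j\ge1$, $Y_j$ is a polynomial of degree at most $3j-1$ in $A$, $C$ and the numbers $\sigma(A_i\xi+b_i\mu_l)$. Hence $\varphi=\|Y_\Sigma(\mu)-\eta\|^2$ has degree less than $6k$ in these quantities, $\xi$ and $\eta$.

Let $\mathrm{PD}(\mathcal U)$ be the pseudo-dimension of the loss class on $\mathcal U\times\mathbb R^{k+1}$. This is the VC dimension of the sets $\{(\mu,\eta,r):\varphi-r(1+\varphi)>0\}$. We use three known results.

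- **(A)** Sets defined by one polynomial inequality of degree at most $D$ in $W$ parameters have VC dimension at most $2W\log(12D)$ [1, Theorem 8.3].
- **(B)** Suppose $\varphi\ge0$ is a polynomial of degree less than $D$ in the data, in $W$ parameters, and in $M$ expressions $\sigma(R_i)$, where each $R_i$ is a quadratic polynomial in the data and parameters. Then $\varphi/(1+\varphi)$ has pseudo-dimension $O(W^2M^2+WM\log(WD))$. This is [15, Lemma 6], based on [8].
- **(C)** For a $[0,1]$-valued class of pseudo-dimension $d$, a sample of size $O((d+\ln(1/\delta))/\varepsilon^2)$ gives uniform accuracy $\varepsilon$ with probability at least $1-\delta$ [12]. The measurability needed here follows from continuity in the parameters.

The first part of the next lemma refines the substitution used for discrete inputs in [2].

**Lemma 4.** *Let $2\le n\le k$ and $1\le\beta\le k^3$. Then*

$$\mathrm{PD}(\mathcal Z_\beta)=O(n^2\log k+n\beta),\qquad \mathrm{PD}(\mathcal V_q)=O(n^6q^2+n^3q\log k).$$

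**Proof.** Let $D=\lfloor\beta/\log k\rfloor+1$, and let $u$ be an integer with $|u|\le2^\beta$. Expanding $|u|$ in base $k$ shows that $E=e^{2(A_i\xi+b_iu)}$ is a monomial of degree at most $kD+1$ in

$$e^{2A_i\xi}\quad\text{and}\quad e^{\pm2b_ik^l},\quad 0\le l<D.$$

Each of the $nk$ sigmoids has the form $(E-1)/(E+1)$. Multiply $\varphi-r(1+\varphi)$ by the product of the $nk$ positive numbers $(E+1)^{6k}$. The result is a polynomial of degree $k^{O(1)}$ in $A,C,\xi$ and the displayed exponentials. Treating these $n^2+3n+2nD$ quantities as independent parameters only enlarges the class, so (A) gives the first estimate.

Describe an element of $\mathcal V_q$ by $q$ values $u_1,\dots,u_q$ and by selectors $e_{jl}\in\{0,1\}$ that assign one value to each position. Then

$$\sigma(A_i\xi+b_i\mu_j)=\sum_le_{jl}\,\sigma(A_i\xi+b_iu_l).$$

Now apply (B) with $M=nq$, $W=n^2+3n$, and degree less than $12k$. $\square$

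### 2.2. Nets that run programs

Fix $R\ge3$. A *program* acts on three polynomials $p_1,p_2,p_3\in\mathbb R[\chi_1,\dots,\chi_R]$, initially $(0,1,0)$. It may refer to positive parameters $z_1,\dots,z_{4R}$. It is a finite list of instructions of the following kinds:

- **(a)** do nothing; $p_1\leftarrow p_2$; $p_1\leftarrow2p_1$; $p_3\leftarrow p_3\pm p_1$; $(p_2,p_3)\leftarrow(p_3,0)$;
- **(b)** $p_1\leftarrow\chi_ip_1$;
- **(c)** $p_1\leftarrow\partial p_1/\partial\chi_i$;
- **(d)** $p_1\leftarrow z_j^up_1$, where the real *exponent* $u\ge0$ is part of the instruction.

Its *result* is the final value of $p_2(0)$, a function of $z$. We shall encode the program in the input, and $z$ in the weights.

**Lemma 5.** *Let $n\ge600R$. To each program with at most $k/2$ instructions one can assign an input $\mu\in\mathbb R^k$, whose entries are exponents of the program or integers in $[-n,-1]$, so that the following holds. Given finitely many such programs, a value of $z$, and $\gamma>0$, there is one $n$-dimensional net $\Sigma$ such that, for each of the programs,*

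$$\|Y_\Sigma(\mu)-(0,\dots,0,\mathrm{result})\|<\gamma.$$

**Proof.** *Step 1: instructions as Lie derivatives.* Take coordinates

$$\zeta=(\chi_1,\dots,\chi_R,v_1,\dots,v_5,w_1,\dots,w_{4R}),$$

and represent $(p_1,p_2,p_3)$ by the function $v_1p_1+v_2p_2+v_3p_3$. The initial function is $v_2$. The result is the value of the final function at the point $\zeta_0$ where $v_2=1$ and all other coordinates vanish.

An instruction of kind (a) or (b) has the form $p\leftarrow M(\chi)p$. It is performed by differentiating along $\sum_{a,b}M_{ab}(\chi)\,v_a\partial_{v_b}$.

Instruction (c) is performed by differentiating along

$$\partial_{\chi_i}+v_4\partial_{v_2}+v_5\partial_{v_3}\qquad\text{and then along}\qquad v_1\partial_{v_1}+v_2\partial_{v_4}+v_3\partial_{v_5}.$$

The first field differentiates all three polynomials and saves copies of $p_2,p_3$. The second restores the copies.

Instruction (d) is performed by differentiating along

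$$f_u=\sum_{a=1}^3v_a\partial_{v_a}+\Big(\sum_{l=1}^{4R}z_l^uw_l\Big)\partial_{v_1} \tag{3}$$

and then along $v_1\partial_{w_j}+v_2\partial_{v_2}+v_3\partial_{v_3}$. The first field adds the terms $w_lz_l^up_1$. The second turns the $j$th of them into the new $p_1$ and discards the others.

Apart from the family (3), we have used $6R+7\le n$ fields $g_1,\dots,g_{6R+7}$, each with at most four monomials. Assign the field $f_u$ to the input value $u\ge0$, and $g_l$ to the input value $-l$. List the input values called for by the program, pad the list to length $k$ with "do nothing", and reverse it, as (2) requires. This defines $\mu$. The corresponding $k$-fold Lie derivative of $v_2$ at $\zeta_0$ is the result.

*Step 2: approximation by sigmoids.* Formula (3) makes sense for all real $u$. On the finite set of input values in use, the assigned field is

$$f_u+\sum_l\mathbf 1_{\{u=-l\}}\,(g_l-f_{-l}). \tag{4}$$

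This is a sum of at most $4R+3+8(6R+7)=52R+59$ terms, each a constant vector multiplied by $\kappa(u)\ell(\zeta)\ell'(\zeta)$. Here $\ell,\ell'$ are affine, and $\kappa(u)$ is either $e^{bu}$ or $\mathbf 1_{\{u=-l\}}$. In this count, the whole sum over the $w$ variables in $f_{-l}$ is a single affine function.

First,

$$\ell\ell'=\lim_{t\to0}t^{-2}(e^{t\ell}-1)(e^{t\ell'}-1),$$

so each term is a limit of combinations of four functions of the form $\kappa(u)e^{\ell(\zeta)}$. Next, put

$$\psi_T(a)=\frac T2\Big[\sigma\Big(\frac{a-\ln T+\ln2}2\Big)-\sigma\Big(\frac{a-\ln T}2\Big)\Big]=\frac{e^a}{(1+e^a/T)(1+2e^a/T)}.$$

As $T\to\infty$, this tends to $e^a$ locally uniformly on $\mathbb C$. For fixed $T$, it tends to zero as $|\operatorname{Re}a|\to\infty$. Therefore

$$e^{bu+\ell}=\lim_{T\to\infty}\psi_T(\ell+bu),\qquad \mathbf 1_{\{u=-l\}}e^\ell=\lim_{T\to\infty}\lim_{T'\to\infty}\psi_T\big(\ell+T'(u+l)\big).$$

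For each input value in use, these limits are uniform on a complex neighborhood of $\zeta_0$. They therefore hold for all derivatives at $\zeta_0$.

It follows that (4), together with its derivatives up to order $k$ at $\zeta_0$, can be approximated arbitrarily well by fields $V\sigma(W\zeta+bu+\theta)$ with at most $8(52R+59)<600R$ sigmoids. The iterated Lie derivatives are polynomials in those derivatives, so they are approximated as well.

*Step 3: passage to a net.* Fix such an approximation. For $T>0$, consider

$$\dot x_0=\sigma(0),\qquad \dot x=\sigma\big(W(\zeta_0x_0+TVx)+\theta x_0+bu\big),$$

with $x_0(0)=1$ and $x(0)=0$. Then $\zeta=\zeta_0x_0+TVx$ satisfies $\dot\zeta=TV\sigma(W\zeta+bu+\theta)$.

Take as output $T^{-k}$ times the $v_2$ coordinate of $\zeta$. This is a net, and its $Y_j$ is $T^{j-k}$ times the corresponding $j$-fold Lie derivative of the approximating system. For large $T$, the coordinates with $j<k$ are as small as desired, while $Y_k$ is unchanged. Idle neurons bring the dimension up to $n$. $\square$

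### 2.3. Gates

Let $K=2^h$ with $h\ge1$, and let $\mathcal P$ be the space of polynomials of degree less than $K$ in each $\chi_i$.

A *gate* is a linear operator on $\mathcal P$ that acts on three of the variables, treating the others as constants. We require each entry of its $K^3\times K^3$ matrix in the monomial basis to be either $0$ or $\pm z_j^u$, for some $j$ and $u\ge0$.

**Lemma 6.** *Let $\Lambda=(K!)^6$. For any gates $G_1,\dots,G_g$, there is a program with $O(gK^{11})$ instructions whose result is $\Lambda^g(G_g\cdots G_11)(0)$. It uses only exponents that occur in the gates.*

**Proof.** Let $\mathbf a,\mathbf b,\mathbf c$ range over $\{0,\dots,K-1\}^3$. By Taylor's formula, the matrix unit sending $\chi^{\mathbf b}$ to $\chi^{\mathbf a}$ acts on $\mathcal P$ as

$$\sum_{\mathbf c}\frac{(-1)^{|\mathbf c|}}{\mathbf b!\,\mathbf c!}\,\chi^{\mathbf a+\mathbf c}\,\partial^{\mathbf b+\mathbf c}.$$

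Thus $\Lambda G$ is a sum of at most $K^9$ terms $\pm m\,z_j^u\,\chi^{\mathbf a+\mathbf c}\partial^{\mathbf b+\mathbf c}$, with integers $1\le m\le\Lambda$.

Suppose that $p_2\in\mathcal P$ and $p_3=0$. For each term, copy $p_2$ into $p_1$, and perform the differentiations and then the multiplications. Add $\pm mp_1$ to $p_3$ by additions and doublings, following the binary expansion of $m$. This takes $O(K^2)$ instructions per term. Finally, execute $(p_2,p_3)\leftarrow(p_3,0)$. We have replaced $p_2$ by $\Lambda Gp_2$, and can continue with the next gate. $\square$

The binary digits of the exponents identify the monomials of $\mathcal P$ with strings of $Rh$ bits. Any operation on three of these bits, with matrix entries of the permitted form, is a gate.

### 2.4. A parametric minimization problem

We now construct a shortest path problem whose solution displays the digits of a real parameter. The idea of passing information between recursive copies through a shift of position comes from [4, 13].

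We need two additional features: the graph must be described by binary arithmetic, and its coefficients must be short. On graphs with $V$ vertices, the constructions in [5, 13] use coefficients of $O(\log^3V)$ bits. The version below needs $O(\log^2V)$, which is what makes the bounds in Theorems 1 and 2 match.

Fix integers $J\ge1$ and $\nu\ge3$. Put

$$N=2^\nu,\qquad H=2^JN,\qquad \Gamma_j=(6HN)^{J-j},\qquad g_j=2H\Gamma_j,$$

so that $\Gamma_{j-1}=3g_jN$. Let

$$\lambda=\sum_{i=1}^Ja_iN^{-i},\qquad a_i\in\{0,\dots,N/4-1\}. \tag{5}$$

The remainders $\lambda_j=\sum_{i>j}a_iN^{j-i}$ satisfy

$$\lambda_0=\lambda,\qquad 0\le\lambda_j<\tfrac14,\qquad N\lambda_{j-1}=a_j+\lambda_j.$$

We define procedures $\mathcal B_j(\alpha)$ that make choices, update an integer counter $X$, and accumulate costs. The procedure $\mathcal B_0(\alpha)$ pays $\alpha\lambda X$ and does nothing else. For $1\le j\le J$, the procedure $\mathcal B_j(\alpha)$ is as follows.

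1. Run $\mathcal B_{j-1}(\alpha N+2g_jN)$.
2. Choose $r\in\{0,\dots,N-1\}$, pay $g_jr^2-\alpha rX$, and then add $r$ to $X$. We call this a choice of *level* $j$.
3. Run $\mathcal B_{j-1}(-2g_jN)$.

**Lemma 7.** *Let $|\alpha|,|\theta|\le\Gamma_j$. Start $\mathcal B_j(\alpha)$ at a value $X\ge0$ with $X+(2^j-1)(N-1)<H$, and add to its cost $\theta$ times the final value of the counter. The unique minimizing run is the one in which every choice of level $i$ equals $a_i$. The minimum is*

$$(\alpha\lambda_j+\theta)X+\mathrm{const},$$

*where the constant does not depend on $X$.*

**Proof.** The case $j=0$ is immediate. For $j\ge1$, we minimize backwards. The condition on the starting value passes to both recursive calls, and their arguments have absolute value at most $3g_jN=\Gamma_{j-1}$.

Let $X'\le H-1$ be the counter after part 1. By induction, part 3 has the stated unique minimizer, whatever $X'$ and $r$ may be. Up to a constant, the cost of parts 2 and 3, including the terminal cost, is then

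$$g_jr^2-\alpha rX'+(\theta-2g_jN\lambda_{j-1})(X'+r). \tag{6}$$

As a function of $r$, this is $g_j(r-a_j-\Delta)^2$ plus a term independent of $r$, where

$$\Delta=\lambda_j+\frac{\alpha X'-\theta}{2g_j},\qquad |\Delta|<\frac14+\frac{\Gamma_jH}{2g_j}=\frac12.$$

So $r=a_j$ is the unique best choice. Substituting it in (6) leaves $\theta'X'+\mathrm{const}$, with

$$\theta'=\theta-2g_jN\lambda_{j-1}-\alpha a_j,\qquad |\theta'|\le\Gamma_jN+2g_jN\le\Gamma_{j-1}.$$

Apply the induction hypothesis to part 1 with terminal coefficient $\theta'$. Its minimizer is unique and as stated. The coefficient of $X$ in the minimum is

$$(\alpha N+2g_jN)\lambda_{j-1}+\theta'=\alpha(N\lambda_{j-1}-a_j)+\theta=\alpha\lambda_j+\theta.\qquad\square$$

We shall use $\mathcal B_J(0)$, started at $X=0$, with $\theta=0$. It makes $2^J-1$ choices, and its counter stays below $H$. Every coefficient $\alpha$ or $g_j$ occurring in it is an integer of absolute value at most $\Gamma_0$, independent of $\lambda$.

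### 2.5. Shattering

Call inputs $\mu^1,\dots,\mu^d$ *strongly shattered* if, for every $\omega\in\{0,1\}^d$ and $\gamma>0$, some $n$-dimensional net satisfies

$$\|Y_\Sigma(\mu^i)-(0,\dots,0,\omega_i)\|<\gamma,\qquad i=1,\dots,d.$$

**Proposition 8.** *Let $n\ge n_0$ and $k\ge n^4$. Put $R=\lfloor n/600\rfloor$, $h=\lfloor(\log k)/100\rfloor$ and $K=2^h$. For each integer $1\le J\le h$, there are at least $JR^2h/10$ strongly shattered inputs with all entries in*

$$\{-n,\dots,-1\}\cup\{1,K,K^2,\dots,K^{RJ-1}\}. \tag{7}$$

**Proof.** Take $n_0$ large enough that $R\ge30$ and $h\ge1$, and set $\nu=\lfloor Rh/5\rfloor$. We store $R$ numbers $\lambda^{(1)},\dots,\lambda^{(R)}$ of the form (5). Each has $J$ digits with $\nu-2$ free bits, so together they hold

$$d=RJ(\nu-2)\ge JR^2h/10$$

arbitrary bits. As parameters $z$ we use

$$\tau,\quad\tau^{-1},\quad\text{and}\quad \tau^{\lambda^{(i)}},\ \tau^{-\lambda^{(i)}},\ Z_i\quad(1\le i\le R),$$

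where $\tau\in(0,1)$ and $Z_i>0$ will be chosen below. There are $3R+2\le4R$ of them.

*The gates.* Fix $i$. We construct gates that sum $\tau^{\mathrm{cost}}$ over all runs of $\mathcal B_J(0)$ with $\lambda=\lambda^{(i)}$. Allot $\nu+J$ bits to $X$, the same number to $r$, and one bit to a carry. Since $2(\nu+J)+1\le Rh$, these fit into the exponents of a monomial of $\mathcal P$. Initially all bits are zero.

- To choose $r$, apply to each of its lowest $\nu$ bits a gate sending the state $0$ to the sum of the states $0$ and $1$.
- To pay a cost, expand $r^2$, $rX$ or $X$ in bits. Each resulting term involves at most two bits. It is implemented by a diagonal gate with entries $1$ and either $\tau^{\pm u}$ or $\tau^{\pm\lambda^{(i)}u}$, where $u$ is an integer with $0\le u<\Gamma_0H^2$.
- To add $r$ to $X$ and erase $r$, proceed from the lowest position to the highest. At each position, replace the bit of $X$, the bit of $r$ and the carry by their parity, zero and their majority, respectively. The last carry is zero, since the counter stays below $H$.

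At the end, reset each bit of $X$ to zero and multiply by $Z_i$.

To read a specified bit of the $j$th digit of $\lambda^{(i)}$, insert one more diagonal gate just after $r$ is first chosen at level $j$. This gate multiplies by the specified bit of $r$. We obtain $d$ sequences of gates, all of the same length $g=O(2^JR^2h^2)$. Their descriptions in terms of the symbols $z$ do not depend on the stored bits or on $\tau$.

*The results.* By Lemma 6, the corresponding programs return

$$\Lambda^gZ_i\sum_{\text{runs}}\tau^{\mathrm{cost}}\cdot(\text{specified bit of the run}).$$

Let $m_i$ be the least cost for $\lambda^{(i)}$, and put $Z_i=\Lambda^{-g}\tau^{-m_i}$. By Lemma 7, each of the $d$ results tends to its stored bit as $\tau\to0$.

*The inputs.* Since $4\nu+J+5\le\frac45Rh+6h\le Rh$, we have

$$\Gamma_0H^2\le2^{J(2\nu+J+3)+2(\nu+J)}\le2^{J(4\nu+J+5)}\le K^{RJ}.$$

Expand every exponent in base $K$. Each instruction of kind (d) then becomes at most $KRJ$ instructions with exponents in $\{1,K,\dots,K^{RJ-1}\}$. The length of each program is now

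$$O(2^JR^3h^3K^{12})=O\big(k^{3/4+13/100}\log^3k\big),$$

which is at most $k/2$ when $n_0$ is large. Lemma 5 turns these programs into strongly shattered inputs with entries in (7). $\square$

**Lemma 9.** *Suppose $\mathcal U$ contains $d\ge1$ strongly shattered inputs. Consider a rule which, for every distribution on $\mathcal U\times\mathbb R^{k+1}$, returns with probability at least $1-\delta$ a predictor whose expected loss exceeds the infimum over $n$-dimensional nets by at most $3\varepsilon$. This rule needs $\Omega((d+\ln(1/\delta))/\varepsilon^2)$ samples. The same lower bound holds for $S(\mathcal U)$.*

**Proof.** We use the following classical fact [1, Theorem 5.2]. For $\varepsilon',\delta<1/64$, learning the class of all binary functions on $d$ points to excess error below $\varepsilon'$, under arbitrary distributions, requires $\Omega((d+\ln(1/\delta))/\varepsilon'^2)$ samples.

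Choose $M$ with $1/(1+M^2/4)\le\varepsilon$. Translate a labeled point $(i,a)$, where $a\in\{0,1\}$, into the pair $(\mu^i,(0,\dots,0,Ma))$. By strong shattering and rescaling of $C$, the infimum of the expected loss over nets is at most the least classification error.

Given any predictor, round its value at each $\mu^i$ to the nearer of the two possible outputs. Whenever the rounded prediction is wrong, the original prediction is at distance at least $M/2$ from the output, so its loss is at least $1-\varepsilon$. The rule therefore gives a classifier with excess error at most $4\varepsilon$. Apply the classical fact with $\varepsilon'=5\varepsilon$.

Finally, minimizing the empirical loss to within $\varepsilon$ on $S(\mathcal U)$ samples is a rule of the stated kind. $\square$

### 2.6. Proofs of Theorems 1 and 2

The upper bounds follow from Lemma 4 and (C). For Theorem 1, use $n^2\log k\le n\beta$. For Theorem 2, use $n^6q^2\le n^7q\log k$.

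For the lower bound in Theorem 1, apply Proposition 8 with

$$J=\min\{h,\lfloor\beta/(Rh)\rfloor\}\ge1.$$

All numbers in (7) then have absolute value at most $2^\beta$. Since $\beta\le n\log^2k$,

$$JR^2h\ge\min\{R^2h^2,R\beta/2\}=\Omega(n\beta).$$

For Theorem 2, take $J=\min\{h,\lfloor q/(2R)\rfloor\}\ge1$. The set (7) has at most $n+q/2\le q$ elements. Since $q\le n\log k$,

$$JR^2h\ge\min\{R^2h^2,qRh/4\}=\Omega(nq\log k).$$

In both cases, Lemma 9 completes the proof. $\square$

### 2.7. Proof of Theorem 3

The idea of deriving hardness of the permanent from limits on the oscillation of circuits with high-powered inputs is due to Koiran [9]. Polynomials with Gaussian coefficients were used for this purpose by Tavenas [16].

We need Valiant's completeness theorem [17; 3, Chapter 2] in the following form. Suppose a real polynomial has a formula of size $m$. Its sum over all $0/1$ values of some of its variables is then the permanent of a matrix of order $m^{O(1)}$, whose entries are constants or the remaining variables.

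For $0\le l<d$, let

$$F_l=\sum_{e\in\{0,1\}^d}e_l\prod_{a,b=0}^{d-1}\big(1+(Q_{ab}-1)e_ae_b\big)\prod_{a=0}^{d-1}\big(1+(U_a-1)e_a\big).$$

The summand has a formula of size $O(d^2)$, and $\mathrm{bp}$ is nondecreasing. For a suitable $c_3$, each $F_l$ is therefore the top left entry of a product of $m=\mathrm{bp}(d^{c_3})$ matrices of order $m$, whose entries are constants or the variables $Q_{ab},U_a$.

Given an integer $0\le\rho<2^d$ and $\tau\in(0,1)$, substitute $Q_{ab}=\tau^{2^{a+b}}$ and $U_a=(\tau^{-2\rho})^{2^a}$. Then

$$\tau^{\rho^2}F_l=\sum_{r=0}^{2^d-1}\mathrm{bit}_l(r)\,\tau^{(r-\rho)^2}\longrightarrow\mathrm{bit}_l(\rho)\qquad\text{as }\tau\to0. \tag{8}$$

Take $R=3$ and a power of two $K\ge2$ with $m\le K\le2m$. Use the parameters

$$2,\qquad\tfrac12,\qquad\tau,\qquad\tau^{-2\rho},\qquad\Lambda^{-m-1}\tau^{\rho^2}.$$

Every nonzero real constant is $\pm2^u$ or $\pm(1/2)^u$ for some $u\ge0$. Thus each matrix, padded with zeros to order $K$, is a gate acting on the exponent of $\chi_1$. Apply these gates from right to left, followed by multiplication by the last parameter.

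Lemma 6 gives $d$ programs of length $O(m^{12})$, independent of $\rho$ and $\tau$, whose results are the left sides of (8). If $c_3$ is large enough and $k\ge c_3m^{12}$, Lemma 5 yields $d$ strongly shattered inputs. Lemma 9 proves the first assertion.

For the two consequences, put $k=c_3\,\mathrm{bp}(d^{c_3})^{12}$ and let $d\to\infty$. A polynomial bound on $\mathrm{bp}$ would give $d\ge k^{\Omega(1)}$, which is incompatible with $S(\mathbb R^k)\le k^{o(1)}$. A bound $S(\mathbb R^k)\le(\log k)^{O(1)}$ gives $\log\mathrm{bp}(d^{c_3})\ge d^{\Omega(1)}$, and monotonicity extends this to all large orders. $\square$

## 3. Some remarks

### 3.1. Several inputs

The proofs extend to nets with $m\le k$ input channels. In (3), replace $z_l^u$ by $\prod_{j=1}^mz_{lj}^{u_j}$. Use input values lying on the coordinate axes, and send the negative values through the first channel.

Each channel then has its own $4R$ parameters, with no additional neurons. The first part of Lemma 4 uses $m$ times as many exponentials of input weights. Theorem 1 therefore holds with $nm\beta$ in place of $n\beta$. For $m=n$, the lower bound reaches order $n^3\log^2k$.

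### 3.2. The source of the logarithm

The absence of compositions does not by itself give logarithmic growth. What the argument of [15] also uses is that all $k$ derivatives are expressed through the same $n$ sigmoids.

Lemma 4 shows that logarithmic growth survives for switched inputs with a bounded number of values, such as bang-bang inputs. Theorem 2 shows that the product of the number of sigmoids and the logarithm of the degree in (B) is actually attained by nets of fixed dimension.

### 3.3. What remains open

Our lower bounds concern the data (2) and use very large weights. They do not settle the dependence on $n$ for the smooth inputs of [15], and we claim nothing under a fixed bound on the weights.

For fixed large $n$ and unrestricted real inputs, the growth in $k$ lies between $\log^2k$ and $k^2$; the upper bound is Lemma 4 with $q=k$. A parametric shortest path problem on an acyclic graph with $V$ vertices has at most $V^{O(\log V)}$ breakpoints, by a theorem of Gusfield (see [5]). So replacing the graph of Section 2.4 by another of polynomial size cannot raise the exponent of the logarithm. In the other direction, Theorem 3 shows that any subpolynomial upper bound would resolve the permanent versus determinant problem.
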